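# The minimax rate for function-on-scalar regression using ReLU networks with a smooth continuous hidden layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study function-on-scalar regression with the functional universal approximation (FUA) model. This is a network with a continuum of hidden units whose weights vary smoothly with the unit and with time. Takeshita and Terada (2025) found a gap in the published analysis of the model and left its convergence rate open.

We consider $d$ bounded predictors, fully observed curves, pointwise sub-Gaussian errors, and weights in a Sobolev ball of integer order $r\ge2$. A clipped global minimizer of penalized least squares then has mean squared error $O(n^{-2\rho/(2\rho+1)})$, where $\rho=r+1/2+1/(2d)$. For the ReLU activation we prove a matching lower bound under a uniform design and Gaussian errors. There is no logarithmic gap, and for $r=2$ the rate is $n^{-(5d+1)/(6d+1)}$. Splines with equidistant knots attain it, whereas linear estimators cannot improve on $n^{-3/(d+3)}$.

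The construction behind the lower bound also applies to Besov balls with $p\ge2$. For isotropic smoothness $b<d\rho$ and a bounded design density, the suitably tuned ReLU estimator attains the optimal rate $n^{-2b/(2b+d)}$. This is faster than the bound $n^{-2b/(2b+d+1)}(\log n)^3$ that Takeshita and Terada prove for deep networks.

## 1. Introduction

Many experiments record a whole curve for each subject together with a few scalar characteristics. Function-on-scalar (FOS) regression describes such data by

$$Y(t)=f^\circ(X_1,\dots,X_d,t)+\xi(t),\qquad 0\le t\le1,$$

with an unknown function $f^\circ$ and an error process $\xi$. Models that are linear in the predictors are classical (Ramsay and Silverman, 2005), and their minimax theory is well developed (Reimherr, Sriperumbudur and Kang, 2019).

Two neural network methods address the nonlinear case. Luo and Qi (2023) proposed the FUA model, which has one hidden layer indexed by a continuous variable. Its weights are smooth surfaces, represented by splines. Takeshita and Terada (2025) instead feed $(X,t)$ into a deep ReLU network. Building on Suzuki and Nitanda (2021), they bound the risk of this FOS-DNN estimator over anisotropic Besov spaces.

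Takeshita and Terada raise three concerns about FUA:

1. The proof of its published $O_p(n^{-1/2})$ rate applies the central limit theorem to a function fitted to the same data. The correct rate is therefore unknown.
2. A single hidden layer may be an inefficient approximator.
3. Equidistant knots may make the method behave like a linear estimator.

Existing theory for shallow networks does not settle these points, because it controls the size of the weights and not their smoothness along the layer. For ReLU networks with bounded total weight, the metric entropy is known (Siegel and Xu, 2024). The minimax rate is $n^{-(d+3)/(2d+3)}$, and penalized networks attain it up to logarithms (Parhi and Nowak, 2023; Yang and Zhou, 2024). That class contains a Sobolev ball of order $(d+3)/2$ (Mao, Siegel and Xu, 2024). Continuously indexed layers go back at least to Le Roux and Bengio (2007), but we know of no sharp rate under a roughness constraint on the layer.

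We determine this rate for the ReLU activation. The main step is an exact representation of trigonometric polynomials by networks whose roughness has the smallest possible order in the isotropic case. The usual representation of a ridge function stores its second derivative in the outer weights. We store its first derivative in the locations of the kinks, which saves one derivative.

This construction gives the lower bound and identifies how smooth a function must be to belong to the model. It also shows that, for a wide range of Besov balls with $p\ge2$, the FUA estimator converges faster than the FOS-DNN bound.

Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the proofs, and Appendix B returns to the $n^{-1/2}$ claim.

**Notation.** Put $D=d+1$, $\Omega=[0,1]^D$, $\bar x=(1,x_1,\dots,x_d)$ and $\eta(z)=z_+=\max(z,0)$. The squared norm of the Sobolev space $H^r$ is the sum of the squared $L^2$ norms of all derivatives of order at most $r$. The loss is

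$$\|f\|_P^2=\int_0^1\!\!\int f(x,t)^2\,dP_X(x)\,dt .$$

Trigonometric polynomials are real and $2\pi$-periodic in each variable, and their norm $\|\cdot\|_2$ is taken over one period. We write $A\lesssim B$ if $A\le CB$, and $A\approx B$ if also $B\lesssim A$. Constants may depend on the fixed parameters of the problem. They never depend on $n$ or on the tuning parameters $\lambda$ and $Q$.

## 2. FUA model

We observe $X_i\in[0,1]^d$ and the entire curves

$$Y_i(t)=f^\circ(X_i,t)+\xi_i(t),\qquad i=1,\dots,n,$$

where $\|f^\circ\|_\infty\le F$. The pairs $(X_i,\xi_i)$ are i.i.d., the paths of $\xi_i$ are continuous, and

$$E[e^{u\xi_i(t)}\mid X_i]\le e^{\sigma^2u^2/2}\qquad(u\in\mathbb R,\ 0\le t\le1).\tag{1}$$

Every centered continuous Gaussian process independent of $X_i$ satisfies (1) for some $\sigma$. Condition (1) is stronger than that of Takeshita and Terada, which concerns integrals of $\xi_i$.

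Fix an integer $r\ge2$. Let the activation $G$ be absolutely continuous, with a derivative of bounded variation on $\mathbb R$. The ReLU, logistic, hyperbolic tangent and Gaussian activations all qualify. For $\theta=(\alpha,w)$ with $\alpha:[0,1]^2\to\mathbb R$ and $w:[0,1]^2\to\mathbb R^{d+1}$, define

$$f_\theta(x,t)=\int_0^1\alpha(s,t)\,G\big(w(s,t)\cdot\bar x\big)\,ds,\qquad J(\theta)=\|\alpha\|_{H^r}^2+\|w\|_{H^r}^2 .$$

Let $\Theta_\infty=\{\theta:J(\theta)<\infty\}$. For $Q\in\mathbb N$, let $\Theta_Q$ consist of those $\theta$ whose components are tensor-product splines of a fixed degree at least $r$, with simple knots at the multiples of $1/Q$. The basic example is $r=2$ with cubic splines.

Given $0<\lambda\le1$ and $Q\in\mathbb N\cup\{\infty\}$, let $\hat\theta$ be any measurable choice that minimizes

$$\frac1n\sum_{i=1}^n\int_0^1\{Y_i(t)-f_\theta(X_i,t)\}^2\,dt+\lambda J(\theta)\tag{2}$$

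over $\Theta_Q$ to within $1/n$. The *FUA estimator* $\hat f_n$ is $f_{\hat\theta}$ clipped to $[-F,F]$. All results refer to this formulation, which may differ in details from the implementation of Luo and Qi.

## 3. Theoretical properties of the FUA estimator

Fix $M>0$ and put

$$\mathcal H=\{f_\theta:J(\theta)\le M,\ \|f_\theta\|_\infty\le F\},\qquad \rho=r+\frac12+\frac1{2d}.$$

The lower bounds hold under any one fixed and known data law of the following kind.

**Condition (L).** $X$ is uniform on $[0,1]^d$. The error is a centered continuous Gaussian process independent of $X$, and its Cameron–Martin space contains a nonzero $\psi\in H^r[0,1]$.

A random intercept, Brownian motion and the Matérn processes are examples. We call an estimator *linear* if it equals $\sum_iL_iY_i$ for bounded linear maps $L_i:C[0,1]\to L^2(\Omega)$ that may depend on $X_1,\dots,X_n$.

**Theorem 3.1.**

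(i) *Let $\lambda=n^{-2\rho/(2\rho+1)}$ and $Q\ge n^{1/(2r)}$. For every distribution of $X$ on $[0,1]^d$,*

$$\sup_{f^\circ\in\mathcal H}E\|\hat f_n-f^\circ\|_P^2\lesssim n^{-2\rho/(2\rho+1)}.$$

(ii) *Let $G=\eta$ and assume* (L). *There is $c>0$ such that, for all $n$ and all estimators $\tilde f_n$,*

$$\sup_{f^\circ\in\mathcal H}P\big(\|\tilde f_n-f^\circ\|_P^2\ge c\,n^{-2\rho/(2\rho+1)}\big)\ge c .$$

*Moreover, for every sequence of estimators and every $\gamma>2\rho/(2\rho+1)$, there is a fixed $f^\circ\in\mathcal H$ for which $\|\tilde f_n-f^\circ\|_P^2$ is not $O_p(n^{-\gamma})$.*

(iii) *Let $G=\eta$ and assume* (L). *Every linear estimator $\tilde f_n$ satisfies*

$$\sup_{f^\circ\in\mathcal H}E\|\tilde f_n-f^\circ\|_P^2\gtrsim n^{-3/(d+3)}.$$

For $r=2$ the minimax exponent is $(5d+1)/(6d+1)$. It equals $6/7$ for one predictor and stays above $5/6$ in every dimension. Cubic splines with about $n^{1/4}$ equidistant knots per axis attain it.

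The exponent in (iii) is at most $3/4$ and tends to zero with $d$. Equidistant knots therefore do not reduce FUA to the performance of a linear method. The knots are equidistant in $(s,t)$, but the kinks in $x$ can move freely. Parhi and Nowak (2023) obtained the exponent $3/(d+3)$ for networks with bounded total weight. Its appearance here reflects the convex hull principle for linear estimators (Hayakawa and Suzuki, 2020).

We now turn to the function classes of Takeshita and Terada. Let $\boldsymbol\beta=(\beta_1,\dots,\beta_D)$ have positive entries, with $\beta_D$ referring to time, and fix an integer $m>\max_i\beta_i$. Let $\Delta_h^mf$ be the $m$-th difference with step $h$, set to zero where it involves points outside $\Omega$. The anisotropic Besov norm is

$$\|f\|_{B^{\boldsymbol\beta}_{p,q}}=\|f\|_{L^p(\Omega)}+\Big\|\Big(2^k\sup_{|h_i|\le2^{-k/\beta_i}}\|\Delta_h^mf\|_{L^p(\Omega)}\Big)_{k\ge0}\Big\|_{\ell^q}.$$

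The next theorem locates the smoothness needed for the model to hold exactly.

**Theorem 3.2.** *Let $G=\eta$. If $b>d\rho$, every function in $B^{(b,\dots,b)}_{2,\infty}(\Omega)$ agrees almost everywhere with some $f_\theta$, $\theta\in\Theta_\infty$. If $0<b<d\rho$, some function in the Hölder space $C^b(\Omega)$ does not.*

For $r=2$ the threshold is $(5d+1)/2$ derivatives. The estimator also converges below this threshold. Put

$$\tilde\beta_X=\Big(\sum_{i=1}^d\frac1{\beta_i}\Big)^{-1},\qquad\underline\beta_X=\min_{i\le d}\beta_i,\qquad \kappa_0=\frac{r}{\min(\tilde\beta_X,\beta_D)}+\frac1{2\tilde\beta_X}+\frac1{2\underline\beta_X}.$$

Let $\kappa=\max(\kappa_0,1)$ if $\kappa_0\ne1$. If $\kappa_0=1$, let $\kappa$ be any fixed number greater than $1$.

**Theorem 3.3.** *Let $G=\eta$, $2\le p\le\infty$ and $0<q\le\infty$, and suppose that $X$ has a bounded density. Put $\epsilon_n=n^{-\rho/(2\rho+\kappa)}$, and take $\lambda=\epsilon_n^{1+\kappa}$ and $Q^r\ge\epsilon_n^{-\kappa}$. Uniformly over $\|f^\circ\|_{B^{\boldsymbol\beta}_{p,q}}\le M$ and $\|f^\circ\|_\infty\le F$,*

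$$E\|\hat f_n-f^\circ\|_P^2\lesssim n^{-2\rho/(2\rho+\kappa)}.$$

The FOS-DNN bound is $n^{-2\tilde\beta/(2\tilde\beta+1)}(\log n)^3$, where $1/\tilde\beta=1/\tilde\beta_X+1/\beta_D$. Theorem 3.3 has a strictly better exponent exactly when $\kappa<\rho/\tilde\beta$. A sufficient condition is

$$\tilde\beta<\rho\qquad\text{and}\qquad\beta_D\le2\rho\,\underline\beta_X ,\tag{3}$$

with $\kappa$ taken close to $1$ if $\kappa_0=1$. Indeed, if $\beta_D\ge\tilde\beta_X$, then (3) gives $\kappa_0\le(r+\frac12)/\tilde\beta_X+\rho/\beta_D$. Otherwise $\kappa_0\le r/\beta_D+1/\tilde\beta_X$. Both bounds are less than $\rho/\tilde\beta$. Every $\boldsymbol\beta$ satisfies (3) once $r$ is large enough.

Suppose first that $\beta_1=\dots=\beta_d=b<d\rho$ and $\beta_D\ge b/d$. Then $\kappa=d\rho/b$, and the exponent of $n$ is

$$-\frac{2b}{2b+d}.$$

No estimator can improve on it. When $\xi(t)$ is a Gaussian random intercept and $f^\circ$ does not depend on $t$, the problem is ordinary regression in $d$ variables, for which this is the classical minimax exponent (Stone, 1982; Suzuki and Nitanda, 2021). For $\beta_D=b$, the FOS-DNN bound has $d+1$ in place of $d$. Kernel methods are already known to avoid paying for the dimension of a Hilbert-valued response (Li et al., 2024). Here the same holds for a network fitted jointly in $x$ and $t$.

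Suppose next that $\beta_1=b$ and $\beta_2=\dots=\beta_D=Ab$ with $A>1$, as in the anisotropic example of Takeshita and Terada. If $\kappa_0>1$, the exponent is

$$-\frac{2b}{2b+d^*},\qquad d^*=\frac{(2r+1)\{1+(d-1)/A\}+1}{2r+1+1/d}<1+\frac{d-1}A+\frac1{2r+1}.$$

Their bound has $1+d/A$ in place of $d^*$. Thus one hidden layer also divides the contribution of the smooth directions by $A$.

## 4. Discussion

For the ReLU activation, the FUA model has an exact minimax rate, and penalized least squares attains it. The upper bound holds for other common activations, but we do not claim that it is sharp for them.

The comparison with FOS-DNN concerns proved guarantees. We give no lower bound specific to that estimator, and we do not treat Besov classes with $p<2$, where depth may well help. Nor do we claim that Theorem 3.3 is sharp when the predictors have unequal smoothness.

As in Takeshita and Terada's theory, the curves are fully observed, the optimization is global, and the tuning uses the smoothness of the target. Relaxing these assumptions is left for future work.

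## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

The upper bounds follow from an oracle inequality, proved in Appendix A.3.

**Lemma A.1.** *For every $\theta\in\Theta_\infty$,*

$$E\|\hat f_n-f^\circ\|_P^2\lesssim\|f_\theta-f^\circ\|_P^2+\lambda\{1+J(\theta)\}+Q^{-2r}\{1+J(\theta)\}^2+(n^\rho\lambda)^{-2/(2\rho-1)}.$$

For the ReLU constructions we use the following notion.

**Definition A.2.** A *representation* of $f:\Omega\to\mathbb R$ is a pair $v^\pm\in H^r(\mathbb R\times[0,1];\mathbb R^{d+1})$, vanishing for $s\notin[0,1]$, such that

$$f(x,t)=\int\big\{\eta(v^+(s,t)\cdot\bar x)-\eta(v^-(s,t)\cdot\bar x)\big\}\,ds .$$

The *cost* $\mathcal C(f)$ is the infimum of $(\|v^+\|_{H^r}^2+\|v^-\|_{H^r}^2)^{1/2}$ over all representations.

A representation can be compressed into an interval $[s_0,s_0+\ell]$ by replacing $v^\pm$ with $\ell^{-1}v^\pm((s-s_0)/\ell,t)$. By homogeneity of $\eta$, this preserves $f$. It multiplies $\|\partial_s^i\partial_t^jv^\pm\|_2^2$ by $\ell^{-2i-1}$. Compressing several representations into disjoint intervals gives

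$$\mathcal C\Big(\sum_kf_k\Big)^2\le\sum_k\ell_k^{-2r-1}\,\mathcal C(f_k)^2\qquad\text{whenever }\sum_k\ell_k\le1 .\tag{4}$$

Countable sums are allowed, because $H^r$ convergence in two variables implies uniform convergence.

Next fix $\psi\in H^r[0,1]$. For $G=\eta$ and $\mathcal C(f)<\infty$,

$$\psi(t)f(x,t)=f_\theta(x,t)\quad\text{for some $\theta$ with}\quad\|f_\theta\|_\infty\lesssim J(\theta)\lesssim\mathcal C(f).\tag{5}$$

To see this, fix a smooth $\alpha_0$ equal to $1$ on $[0,1/3]$ and to $-1$ on $[2/3,1]$. Put $w(s,t)=3v^+(3s,t)+3v^-(3s-2,t)$ and $\theta=(c\,\alpha_0(s)\psi(t),\,w/c)$, where $c^2=\|w\|_{H^r}$. The bound on $\|f_\theta\|_\infty$ follows from $H^r\subset L^\infty$.

The next lemma is the main construction. It is proved in Appendix A.4.

**Lemma A.3.** *Let $U$ be a trigonometric polynomial of degree at most $K_i$ in $x_i$ and at most $T$ in $t$, where $K_i\ge1$. With $N=K_1\cdots K_d$,*

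$$\mathcal C(U)\lesssim\max(N,T)^r\,\big(N\max_iK_i\big)^{1/2}\,\|U\|_2 .$$

*In particular, $\mathcal C(U)\lesssim K^{d\rho}\|U\|_2$ if all $K_i$ equal $K$ and $T\le K^d$.*

We also need a decomposition into ridge functions. That about $K^{d-1}$ directions suffice at frequency $K$ is classical (Petrushev, 1998). The version below uses equally spaced slopes, as in the linograms of Edholm and Herman (1987).

**Lemma A.4.** *Let the frequencies of a trigonometric polynomial $U$ satisfy $K/2\le|\omega_1|\le K$, $|\omega_i|\le K_i$ for $2\le i\le d$, and $|\omega_D|\le T$, where $1\le K_i\le K$. For $k=(k_2,\dots,k_d)\in\mathbb Z^{d-1}$ put*

$$u_k=(1,k/K),\qquad\Lambda_k=\prod_{i=2}^d(1+|k_i|/K_i).$$

*There are trigonometric polynomials $g_k(y,t)$ of degrees at most $(K,T)$, depending linearly on $U$, such that for every fixed $L\in\mathbb N$,*

$$U(x,t)=\sum_kg_k(u_k\cdot x,t)\ \text{ uniformly on }\Omega,\qquad\sum_k\Lambda_k^{2L}\|g_k\|_2^2\lesssim\|U\|_2^2 .$$

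*Also, $|u_k|_1\le\Lambda_k$ and $\sum_k\Lambda_k^{-2}\lesssim K_2\cdots K_d$.*

*Proof.* The last two claims are immediate. For $d=1$ there is a single term, equal to $U$.

For $d\ge2$, write $x'=(x_2,\dots,x_d)$ and $U=\sum_\omega U_\omega(x',t)e^{i\omega x_1}$. Fix $\zeta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put $Z(x')=\prod_{i\ge2}\zeta(x_i)$. The centered cube of side $2\pi K/|\omega|\in[2\pi,4\pi]$ contains the support of $Z$. Expand $ZU_\omega$ in a Fourier series on this cube:

$$Z(x')U_\omega(x',t)=\sum_kb_{\omega,k}(t)\,e^{i\omega k\cdot x'/K}.$$

The series converges uniformly because its sum is smooth. Set $g_k(y,t)=\sum_\omega b_{\omega,k}(t)e^{i\omega y}$. This function is real, since $b_{-\omega,k}=\overline{b_{\omega,k}}$, and the required identity holds on $\Omega$.

Since $|k_i|\le2|\omega k_i/K|$, Parseval's identity gives

$$\sum_k\Lambda_k^{2L}\|b_{\omega,k}\|_2^2\lesssim\sum_{\mu\in\{0,L\}^{d-1}}\Big(\prod_{i\ge2}K_i^{-2\mu_i}\Big)\|\partial_{x'}^\mu(ZU_\omega)\|_2^2\lesssim\|U_\omega\|_2^2 .$$

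The last step uses the Leibniz rule and Bernstein's inequality. Summing over $\omega$ finishes the proof. ∎

For $K=2^l$ with $l\ge1$, let $(e_\nu)$ enumerate the functions $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ with $\omega\in\{K/2,\dots,K-1\}^d$. Let $\Pi_{K,a}$ be the law of $g=\sum_\nu\vartheta_\nu e_\nu$, where the $\vartheta_\nu$ are independent with density $a^{-1}\cos^2(\pi z/(2a))$ on $[-a,a]$. By Lemma A.3, every $g$ in its support satisfies

$$\|g\|_2\lesssim aK^{d/2},\qquad\mathcal C(g)\lesssim aK^{d\rho+d/2}.\tag{6}$$

**Lemma A.5.** *Assume* (L), *and let $f^\circ(x,t)=g(x)\psi(t)$ with $g\sim\Pi_{K,a}$. Every estimator has Bayes risk at least a constant multiple of $K^d/(n+a^{-2})$. If $na^2\le1$, its squared error is at least $ca^2K^d$ with joint probability at least $c$, for some constant $c>0$.*

*Proof.* Let $\Sigma$ be the Gram matrix of $(e_\nu)$ in $L^2([0,1]^d)$. It is positive definite, and $\operatorname{tr}\Sigma=(K/2)^d$. Orthogonality over a full period gives $\Sigma\preceq CI$.

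Projecting the estimator onto the span of the functions $e_\nu\psi$ gives coefficients $\tilde\vartheta$. The loss is at least $\|\psi\|_{L^2}^2(\tilde\vartheta-\vartheta)^\top\Sigma(\tilde\vartheta-\vartheta)$.

By the Cameron–Martin formula, the Fisher information of the data is $n\|\psi\|_{\rm CM}^2\Sigma$. The Fisher information of the prior is $\pi^2a^{-2}I$. For each unit vector $v$, the van Trees inequality (Gill and Levit, 1995) therefore gives

$$E\{v^\top(\tilde\vartheta-\vartheta)\}^2\ge(Cn+\pi^2a^{-2})^{-1}.$$

Apply this to the eigenvectors of $\Sigma$ and sum with the eigenvalues as weights. This proves the first claim.

For the second, project the estimator onto the compact convex support of the prior. This does not increase the loss, and the new loss is at most $Ca^2K^d$ by (6). Its mean is at least a constant multiple of $a^2K^d$, so the probability bound follows. ∎

*Proof of Theorem 3.1.* (i) Apply Lemma A.1 with $f_\theta=f^\circ$. We have $(n^\rho\lambda)^{-2/(2\rho-1)}=\lambda$ and $Q^{-2r}\le1/n\le\lambda$.

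(ii) Take $a=c_1K^{-d\rho-d/2}$. If $c_1$ is small, (5) and (6) show that $g\psi\in\mathcal H$ throughout the support of $\Pi_{K,a}$. Let $K\ge2$ be the smallest power of two with $na^2\le1$. Then $a^2K^d\approx n^{-2\rho/(2\rho+1)}$, and Lemma A.5 gives the first claim.

For the second claim, let $g=\sum_{l\ge1}g_l$ with independent $g_l\sim\Pi_{2^l,a_l}$, where

$$a_l=c_1\,l^{-2r-2}\,2^{-l(d\rho+d/2)}.$$

By (4) with $\ell_l=1/(2l^2)$, together with (5) and (6), we have $g\psi\in\mathcal H$ for small $c_1$. Put $n_l=\lfloor a_l^{-2}\rfloor$. Condition on the levels other than $l$, subtract them from the data and the estimator, and apply Lemma A.5. This gives

$$P\big(\|\tilde f_{n_l}-g\psi\|_P^2\ge ca_l^22^{ld}\big)\ge c .$$

Since $\gamma>2\rho/(2\rho+1)$, we have $n_l^\gamma a_l^22^{ld}\to\infty$. If the loss were $O_p(n^{-\gamma})$ for every fixed $g$, dominated convergence would force the displayed probability to tend to zero. This is a contradiction.

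(iii) Let $\Delta<\infty$ be the maximal risk of a linear estimator. For continuous $g$ put $Bg=\sum_ig(X_i)L_i\psi-g\psi$. The risk at $g\psi$ equals $E\|Bg\|_P^2+V$, where $V$ is the risk at zero. In particular, $V\le\Delta$.

Write $\eta_{u,y}(x)=\eta(u\cdot x-y)$ for $|u|_1\le1$ and $|y|\le2$. A fixed multiple of $\eta_{u,y}\psi$ belongs to $\mathcal H$, as one sees by taking $w$ constant. Hence $E\|B\eta_{u,y}\|_P^2\lesssim\Delta$.

Let $g$ lie in the span of $(e_\nu)$. Apply Lemma A.4 with $K_i=K$ and $T=0$, and put $h_k(y)=\zeta(y)g_k(\Lambda_ky)$. By Taylor's formula,

$$g=\sum_k\int_{-2}^2h_k''(y)\,\eta_{u_k/\Lambda_k,\,y}\,dy\qquad\text{on }[0,1]^d .$$

Since $\|h_k''\|_2\lesssim(\Lambda_kK)^2\|g_k\|_2$, the linear map $g\mapsto(\Lambda_kh_k'')_k\in\ell^2(L^2[-2,2])$ has norm $O(K^2)$. On this span, $B$ is the composition of that map with

$$(\varphi_k)_k\mapsto\sum_k\Lambda_k^{-1}\int_{-2}^2\varphi_k(y)\,B\eta_{u_k/\Lambda_k,\,y}\,dy .$$

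The latter operator has expected squared Hilbert–Schmidt norm at most $C\Delta\sum_k\Lambda_k^{-2}\lesssim K^{d-1}\Delta$. Therefore

$$\sum_\nu E\|Be_\nu\|_P^2\lesssim K^{d+3}\Delta .$$

Now take $a^2=K^{-d-3}$. The coordinates of $\Pi_{K,a}$ are independent and centered, so the Bayes risk of the estimator is $O(\Delta)$. Lemma A.5 gives $\Delta\gtrsim K^d/(n+K^{d+3})$. Choose $K\approx n^{1/(d+3)}$. ∎

### A.2. Proofs of Theorems 3.2 and 3.3

For $p\ge2$, the space $B^{\boldsymbol\beta}_{p,q}(\Omega)$ embeds in $B^{\boldsymbol\beta}_{2,\infty}(\Omega)$. We use the extension theorem for anisotropic Besov spaces on a rectangle (Besov, Il'in and Nikol'skii, 1979), followed by a smooth cutoff and periodization. It shows that every $f$ in a fixed ball of $B^{\boldsymbol\beta}_{2,\infty}(\Omega)$ has a $2\pi$-periodic extension with bounded $L^2$ norm. The $m$-th difference of this extension with step $h$ along axis $i$ has $L^2$ norm $O(|h|^{\beta_i})$.

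Apply Parseval's identity to these differences and average over $0<h<1/K$. This shows that the frequencies with $|\omega_i|>K$ carry $L^2$ norm $O(K^{-\beta_i})$. Let $S_l$ be the Fourier sum over $|\omega_i|\le2^{l/\beta_i}$, $1\le i\le D$, and put $S_{-1}=0$. Then

$$\|f-S_l\|_2+\|S_l-S_{l-1}\|_2\lesssim2^{-l}.$$

Lemma A.3 gives $\mathcal C(S_l-S_{l-1})\lesssim2^{l(\kappa_0-1)}$. We now apply (4) in two ways.

- If $\kappa_0<1$, take $\ell_l=\{2(l+1)^2\}^{-1}$. Then a version of $f$ has bounded cost.
- If $\kappa_0\ge1$, then $\kappa>1$ and $\kappa\ge\kappa_0$. Taking $\ell_l=\{2(L-l+1)^2\}^{-1}$ for $0\le l\le L$ gives $\mathcal C(S_L)\lesssim2^{L(\kappa-1)}$.

By (5) with $\psi=1$, in both cases there is, for every $0<\epsilon\le1$, a parameter $\theta$ with

$$\|f-f_\theta\|_{L^2(\Omega)}\lesssim\epsilon,\qquad J(\theta)\lesssim\epsilon^{1-\kappa}.\tag{7}$$

*Proof of Theorem 3.3.* Insert (7) with $\epsilon=\epsilon_n$ into Lemma A.1. The density is bounded and $n^\rho\lambda=\epsilon_n^{-(2\rho-1)}$, so each of the four terms is $O(\epsilon_n^2)$. ∎

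*Proof of Theorem 3.2.* Here $\kappa_0=d\rho/b$, so the first claim follows from the case $\kappa_0<1$ above and (5).

For the second we use the classical entropy argument against smooth superpositions (Kolmogorov and Tikhomirov, 1959). Suppose that every $g\in C^b([0,1]^d)$, regarded as a function on $\Omega$, is of the form $f_\theta$. By Fubini's theorem, each such $g$ belongs to one of the classes $\mathcal G_R$, $R\in\mathbb N$, defined in Appendix A.3. By Baire's theorem, the $L^2$ closure of some $\mathcal G_R$ contains a ball of $C^b$.

The usual packing by disjoint bumps shows that this ball has $L^2$ entropy at least $c\epsilon^{-d/b}$ for small $\epsilon$. On the other hand, Lemma A.6 below holds also for Lebesgue measure, by the law of large numbers applied to finite separated sets. Hence $d/b\le1/\rho$, contrary to $b<d\rho$. ∎

### A.3. Proof of Lemma A.1

For $R\ge1$, let $\mathcal G_R$ be the class of functions

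$$g_{\alpha,w}(x)=\int_0^1\alpha(s)G(w(s)\cdot\bar x)\,ds,\qquad\|\alpha\|_{H^r[0,1]}^2+\|w\|_{H^r[0,1]}^2\le R .$$

Given $n$ design points, we identify a function with its vector of values. Write $\langle a,a'\rangle_n=n^{-1}\sum_ia_ia_i'$, let $\|\cdot\|_n$ be the associated norm, and let $\mathcal N(\epsilon,\mathcal A)$ be the covering number of $\mathcal A$ in this norm.

**Lemma A.6.** *Uniformly over all design points in $[0,1]^d$, all $R\ge1$ and all $\epsilon>0$,*

$$\log\mathcal N(\epsilon,\mathcal G_R)\lesssim(R/\epsilon)^{1/\rho}.$$

*Proof.* We use three known results.

- (a) The unit ball of $H^r[0,1]$ contains a $k^{-r}$-net in $L^2$ with at most $e^{Ck}$ elements, for each $k\in\mathbb N$ (Birman and Solomjak, 1967).
- (b) The indicators of halfspaces in $\mathbb R^d$ have covering numbers at most $C\epsilon^{-2d}$ for $0<\epsilon<1$. This is the packing lemma of Haussler (1995), in the form for shatter functions of order $d$ (Matoušek, 1999, Lemma 5.14). It is elementary for $d=1$.
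- (c) If a class bounded by $1$ has covering numbers at most $C\epsilon^{-V}$ for $0<\epsilon<1$, its closed convex hull has entropy at most $C'\epsilon^{-2V/(V+2)}$. Here $C'$ depends only on $C$ and $V$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).

Let $\mathcal K\subset\mathbb R^n$ be the closed convex hull of the functions $\pm\bar x_j\mathbf 1\{v\cdot\bar x>0\}$, with $v\in\mathbb R^{d+1}$ and $\bar x_j$ any coordinate of $\bar x$. By (b) and (c), $\mathcal K$ is covered by $e^{Ck}$ balls of radius $k^{-1/2-1/(2d)}$.

A version of $G'$ has the form $c_0+\int\mathbf 1\{z>y\}\,\mu(dy)$ with a finite signed measure $\mu$. Hence

$$G(v\cdot\bar x)-G(v'\cdot\bar x)=(v-v')\cdot\bar x\int_0^1G'\big(\{v'+u(v-v')\}\cdot\bar x\big)\,du\ \in\ C|v-v'|\,\mathcal K .$$

Taking $v'=0$ also gives $G(v\cdot\bar x)\in C(1+|v|)\mathcal K$.

By (a), the parameter ball contains a $\sqrt R\,k^{-r}$-net in $L^2$ of size $e^{Ck}$. Let $(\alpha',w')$ be the net point nearest to $(\alpha,w)$. The two inclusions and the Cauchy–Schwarz inequality give

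$$g_{\alpha,w}-g_{\alpha',w'}\in C\Big(\int_0^1\big\{|\alpha-\alpha'|(1+|w|)+|\alpha'||w-w'|\big\}\,ds\Big)\mathcal K\subset C'Rk^{-r}\mathcal K .$$

Covering this remainder as well, we cover $\mathcal G_R$ by $e^{Ck}$ balls of radius $CRk^{-\rho}$. Since $\mathcal G_R$ is also bounded by $CR$, the lemma follows. ∎

The rest of the argument adapts the entropy analysis of penalized least squares (van de Geer, 2000) and offset processes (Liang, Rakhlin and Sridharan, 2015). We apply both separately at each time. Put

$$\delta_R^2=R^{2/(2\rho+1)}n^{-2\rho/(2\rho+1)}.$$

**Lemma A.7.** *Let $R\ge1$, and let $\mathcal A\subset\mathbb R^n$ satisfy $\log\mathcal N(\epsilon,\mathcal A)\lesssim(R/\epsilon)^{1/\rho}$ for all $\epsilon>0$. Let $z_1,\dots,z_n$ be independent centered sub-Gaussian variables with a fixed variance proxy. Then*

$$E\sup_{a\in\mathcal A}\big(\langle z,a\rangle_n-\|a\|_n^2\big)_+^2\lesssim\delta_R^4 .$$

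*Proof.* Let $S(y)$ be the supremum of $|\langle z,a\rangle_n|$ over $a\in\mathcal A\cup\{0\}$ with $\|a\|_n\le y$. Dudley's inequality in the sub-Gaussian Orlicz norm (van der Vaart and Wellner, 1996, Section 2.2) gives, for $y\ge\delta_R$,

$$\{ES(y)^6\}^{1/6}\lesssim n^{-1/2}\big(y+R^{1/(2\rho)}y^{1-1/(2\rho)}\big)\lesssim\delta_Ry .$$

Split $\mathcal A$ into dyadic shells and use $(S-c)_+^2\le S^6/c^4$. The expectation in the lemma is at most

$$ES(\delta_R)^2+\sum_{j\ge1}\frac{ES(2^j\delta_R)^6}{(4^{j-1}\delta_R^2)^4}\lesssim\delta_R^4\sum_{j\ge0}4^{-j}.\qquad∎$$

*Proof of Lemma A.1.* We proceed in three steps.

*(I) Bounds at a fixed time.* Write $f_t^\circ=f^\circ(\cdot,t)$, and let $\bar g$ denote $g$ clipped to $[-F,F]$. Define

$$Z_R(t)=\sup_{g\in\mathcal G_R}\big(4\langle\xi(t),g-f_t^\circ\rangle_n-\|g-f_t^\circ\|_n^2\big)_+,$$

$$Z_R'(t)=\sup_{g\in\mathcal G_R}\big(\|\bar g-f_t^\circ\|_{L^2(P_X)}^2-3\|\bar g-f_t^\circ\|_n^2\big)_+.$$

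Conditionally on the design, Lemmas A.6 and A.7 give $EZ_R(t)^2\lesssim\delta_R^4$.

For $Z_R'$, put $h=\bar g-f_t^\circ$ and introduce an independent copy of the design, with norm $\|\cdot\|_{n'}$. We have

$$\|h\|_{n'}^2-3\|h\|_n^2=2\big(\|h\|_{n'}^2-\|h\|_n^2\big)-\big(\|h\|_{n'}^2+\|h\|_n^2\big).$$

Apply Jensen's inequality and exchange the two samples according to independent random signs $\varepsilon_i$. This yields

$$EZ_R'(t)^2\le4E\sup_h\big(2\langle\varepsilon,h^2\rangle_n-\|h\|_n^2\big)_+^2 .$$

The map $g\mapsto a=h^2/(2F)$ is $2$-Lipschitz, and $\|a\|_n\le\|h\|_n$. Lemma A.7 with $z=4F\varepsilon$ therefore gives $EZ_R'(t)^2\lesssim\delta_R^4$.

Let $Z(t)$ be the supremum of $(Z_R(t)+Z_R'(t)-\lambda R/2)_+$ over $R=1,2,4,\dots$. Since $(z-c)_+\le\min(z,z^2/c)$ for $z\ge0$ and $c>0$,

$$EZ(t)\lesssim\sum_R\min\Big(\delta_R^2,\frac{\delta_R^4}{\lambda R}\Big)\lesssim(n^\rho\lambda)^{-2/(2\rho-1)}.\tag{8}$$

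For the last step, the first entry of the minimum increases geometrically. The second decreases geometrically because $\rho>3/2$. The right side of (8) is their common value at the solution of $\delta_R^2=\lambda R$.

*(II) Integration over time.* Let $R(t)$ be the least power of two that is at least $\max(1,\|\hat\theta(\cdot,t)\|_{H^r[0,1]}^2)$. Then $f_{\hat\theta}(\cdot,t)\in\mathcal G_{R(t)}$ for almost every $t$, and $\int_0^1R(t)\,dt\le2\{1+J(\hat\theta)\}$. Put

$$A(\theta)=\int_0^1\|f_\theta(\cdot,t)-f_t^\circ\|_n^2\,dt,\qquad \Xi(\theta)=\int_0^1\langle\xi(t),f_\theta(\cdot,t)-f_t^\circ\rangle_n\,dt .$$

Clipping does not increase the distance to $f^\circ$. The definitions in (I) thus give

$$4\Xi(\hat\theta)\le A(\hat\theta)+\lambda\{1+J(\hat\theta)\}+\int_0^1Z(t)\,dt,\tag{9}$$

$$\|\hat f_n-f^\circ\|_P^2\le3A(\hat\theta)+\lambda\{1+J(\hat\theta)\}+\int_0^1Z(t)\,dt.\tag{10}$$

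For any fixed $\theta'\in\Theta_Q$, near-minimality in (2) implies

$$A(\hat\theta)+\lambda J(\hat\theta)\le A(\theta')+\lambda J(\theta')+2\Xi(\hat\theta)-2\Xi(\theta')+1/n .$$

Insert (9) and take expectations, using $E\Xi(\theta')=0$:

$$E\{A(\hat\theta)+\lambda J(\hat\theta)\}\le2\|f_{\theta'}-f^\circ\|_P^2+2\lambda J(\theta')+\lambda+\sup_tEZ(t)+2/n .$$

Note that $1/n\le\lambda+(n^\rho\lambda)^{-2/(2\rho-1)}$. Together with (8) and (10), this gives

$$E\|\hat f_n-f^\circ\|_P^2\lesssim\|f_{\theta'}-f^\circ\|_P^2+\lambda\{1+J(\theta')\}+(n^\rho\lambda)^{-2/(2\rho-1)}.\tag{11}$$

*(III) Splines.* If $Q=\infty$, take $\theta'=\theta$. Otherwise, tensor-product spline quasi-interpolation (Bazilevs et al., 2006) provides $\theta'\in\Theta_Q$ with

$$J(\theta')\lesssim J(\theta),\qquad\|\theta-\theta'\|_{L^2}\lesssim Q^{-r}J(\theta)^{1/2}.$$

Since $G$ is Lipschitz and $H^r([0,1]^2)\subset L^\infty$,

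$$\sup_x|f_\theta(x,t)-f_{\theta'}(x,t)|\lesssim\{1+J(\theta)^{1/2}\}\int_0^1|\theta(s,t)-\theta'(s,t)|\,ds .$$

Hence $\|f_\theta-f_{\theta'}\|_P\lesssim Q^{-r}\{1+J(\theta)\}$. Substituting into (11) proves the lemma. ∎

### A.4. Proof of Lemma A.3

We first represent a single ridge function. The power $r+1$ below is what makes the lower bound sharp. Storing the second derivative of the profile in the weights would give $r+2$.

**Lemma A.8.** *Let $K,W,\Lambda\ge1$ and $|u|_1\le\Lambda$. Let $g(y,t)$ be a trigonometric polynomial of degrees at most $(K,WK)$. Then $g(u\cdot x,t)$ has a representation with*

$$\|\partial_s^i\partial_t^jv^\pm\|_2\lesssim W^j(\Lambda K)^{r+1}\|g\|_2\qquad(i+j\le r).$$

*Proof.* *(I) Moving the kinks.* Let $h\in C_c^\infty((-2,2)\times(-1,1))$ be a nonzero function of $(y,\tau)$. Put

$$c=\|h\|_{H^{r+1}}+2\|\nabla\partial_yh\|_\infty,\qquad\Gamma=\partial_yh/c .$$

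For each $\tau$, the map $y\mapsto y+\Gamma(y,\tau)$ has derivative in $[1/2,3/2]$ and is the identity outside $(-2,2)$. Let $\phi(\cdot,\tau)$ be its inverse. We claim that

$$\int_{\mathbb R}\big\{\eta(y-\phi(z,\tau))-\eta(y-z)\big\}\,dz=h(y,\tau)/c .\tag{12}$$

The integrand vanishes for $|z|\ge2$, and both sides vanish for $y\le-2$. The derivative of the left side in $y$ is

$$\int\big(\mathbf 1\{z<y+\Gamma(y,\tau)\}-\mathbf 1\{z<y\}\big)\,dz=\Gamma(y,\tau).$$

This proves (12).

Fix a smooth $\chi\ge0$ that equals $1$ on $[-2,2]\times[-1,1]$ and has compact support in $(-3,3)\times(-3/2,3/2)$. Define

$$v_h^+(z,\tau)=c\,\chi(z,\tau)\,\big(-\phi(z,\tau),\,u/\Lambda\big),\qquad v_h^-(z,\tau)=c\,\chi(z,\tau)\,\big(-z,\,u/\Lambda\big).$$

Wherever $\chi\ne1$ we have $\phi(z,\tau)=z$. By (12) and the homogeneity of $\eta$,

$$\int\big\{\eta(v_h^+\cdot\bar x)-\eta(v_h^-\cdot\bar x)\big\}\,dz=h(u\cdot x/\Lambda,\tau).\tag{13}$$

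We next show that $\|v_h^\pm\|_{H^r}\lesssim c$. The gradient of $\phi$ is $(1,-\partial_\tau\Gamma)/(1+\partial_y\Gamma)$, evaluated at $(\phi,\tau)$. So $\phi$ and $\nabla\phi$ are bounded on the support of $\chi$.

By induction, a derivative of $\phi$ of order $k+1$, with $1\le k\le r-1$, is a finite sum of terms

$$b(\nabla\Gamma)\prod_i\partial^{\mu_i}\Gamma_i,\qquad|\mu_i|\ge1,\quad\sum_i|\mu_i|=k,$$

evaluated at $(\phi,\tau)$. Here each $\Gamma_i$ is a first derivative of $\Gamma$, and $b$ is a fixed smooth function on the closed disc of radius $1/2$. The Gagliardo–Nirenberg inequality gives

$$\|\partial^{\mu_i}\Gamma_i\|_{L^{2k/|\mu_i|}}\lesssim\|\Gamma_i\|_\infty^{1-|\mu_i|/k}\|\Gamma_i\|_{H^k}^{|\mu_i|/k}\lesssim1,$$

because $\|\Gamma_i\|_\infty\le1/2$ and $\|\Gamma_i\|_{H^k}\le\|h\|_{H^{r+1}}/c\le1$. By Hölder's inequality, each product has bounded $L^2$ norm. The change of variables $(z,\tau)\mapsto(\phi,\tau)$ has Jacobian bounded above and below. Hence $\|v_h^\pm\|_{H^r}\lesssim c$.

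For $h=0$ we set $c=0$ and $v_h^\pm=0$.

*(II) Localizing in time.* Fix $\varpi\in C_c^\infty(-1,1)$ with $\sum_{\nu\in\mathbb Z}\varpi(\tau-\nu)=1$. With $\zeta$ as in the proof of Lemma A.4, put

$$h_\nu(y,\tau)=\zeta(y)\,\varpi(\tau)\,g\big(\Lambda y,(\tau+\nu)/W\big),\qquad\nu=0,\dots,\lceil W\rceil .$$

Then $g(u\cdot x,t)=\sum_\nu h_\nu(u\cdot x/\Lambda,Wt-\nu)$ on $\Omega$. Write $K'=\Lambda K$. Periodicity, the bounded overlap of the windows and Bernstein's inequality give, for each fixed $j$,

$$\sum_\nu\|h_\nu\|_{H^j}^2\lesssim W(K')^{2j}\|g\|_2^2 .$$

Rescaling the embedding $H^2(\mathbb R^2)\subset L^\infty$ gives

$$\|\nabla^2h_\nu\|_\infty\lesssim K'\|h_\nu\|_{H^2}+(K')^{-1}\|h_\nu\|_{H^4}.$$

Since $r+1\ge3$, the constants $c_\nu$ that step (I) assigns to the $h_\nu$ satisfy

$$\sum_\nu c_\nu^2\lesssim W(K')^{2r+2}\|g\|_2^2 .\tag{14}$$

Now set

$$V^\pm(z,t)=\sum_\nu v_{h_\nu}^\pm\big(z-3-6(\nu\bmod3),\ Wt-\nu\big).$$

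The summands have pairwise disjoint supports, all contained in $0<z<18$. By (13), the pair $v^\pm(s,t)=18V^\pm(18s,t)$ represents $g(u\cdot x,t)$. For $i+j\le r$,

$$\|\partial_s^i\partial_t^jv^\pm\|_2^2\lesssim W^{2j-1}\sum_\nu c_\nu^2 ,$$

and (14) finishes the proof. ∎

*Proof of Lemma A.3.* Decompose $U$ orthogonally as $\sum_{\mathbf j}U_{\mathbf j}$ over $\mathbf j\in\{0,1,\dots\}^d$. The block $U_{\mathbf j}$ contains the frequencies with

$$\lfloor2^{j_i-1}\rfloor\le|\omega_i|<2^{j_i},\qquad i=1,\dots,d .$$

Only blocks with $2^{j_i}\le2K_i$ for all $i$ occur. Put $N_{\mathbf j}=\prod_i2^{j_i}$ and $K_{\mathbf j}=\max_i2^{j_i}$. Then

$$\sum_{\mathbf j}N_{\mathbf j}\lesssim N,\qquad K_{\mathbf j}\le2\max_iK_i\le2N .$$

For $\mathbf j\ne0$, apply Lemma A.4 to $U_{\mathbf j}$ with the degree bounds $2^{j_i}$, taking a coordinate with the largest $j_i$ as the first. This gives profiles $g_{\mathbf j,k}$ and weights $\Lambda_{\mathbf j,k}$ with $\sum_k\Lambda_{\mathbf j,k}^{-2}\lesssim N_{\mathbf j}/K_{\mathbf j}$. The block $\mathbf j=0$ depends only on $t$, so it is a single ridge function with weight $1$.

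Assign to the ridge function $(\mathbf j,k)$ an interval of length

$$\ell_{\mathbf j,k}=\frac{c_2K_{\mathbf j}}{N\Lambda_{\mathbf j,k}^2}.$$

For a small constant $c_2$ these lengths sum to at most $1$, so the intervals can be placed in $[0,1]$ without overlap.

Represent each ridge function by Lemma A.8 with $K=K_{\mathbf j}$ and $W=2\max(N,T)/K_{\mathbf j}\ge1$. Then compress the representation into its interval. Its squared $H^r$ norm is at most a constant multiple of

$$\ell_{\mathbf j,k}^{-1}\max(\ell_{\mathbf j,k}^{-1},W)^{2r}(\Lambda_{\mathbf j,k}K_{\mathbf j})^{2r+2}\|g_{\mathbf j,k}\|_2^2\lesssim NK_{\mathbf j}\max(N,T)^{2r}\,\Lambda_{\mathbf j,k}^{6r+4}\|g_{\mathbf j,k}\|_2^2 .$$

Sum over $k$ using Lemma A.4 with $L=3r+2$, and then over $\mathbf j$ using $\sum_{\mathbf j}\|U_{\mathbf j}\|_2^2=\|U\|_2^2$. The sum of the compressed representations converges in $H^r$, hence uniformly, and it represents $U$. Therefore

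$$\mathcal C(U)^2\lesssim N\,\big(\max_iK_i\big)\max(N,T)^{2r}\,\|U\|_2^2 .\qquad∎$$

## Appendix B: Note on the $n^{-1/2}$ claim

Takeshita and Terada describe the rate claimed in Theorem 3 of Luo and Qi (2023) as parametric. The step they criticize, however, concerns squared distances. In the setting of Section 2 with $f^\circ\in\mathcal H$, Theorem 3.1 decides both readings.

- As a bound on the **squared error**, $O_p(n^{-1/2})$ is true but not sharp, since $2\rho/(2\rho+1)>5/6$. The uniform bound on $Z_R'(t)$ in Appendix A.3 replaces the invalid use of the central limit theorem.
- As a bound on the **error itself**, $O_p(n^{-1/2})$ is impossible for the ReLU activation under (L). By Theorem 3.1(ii) with $\gamma=1$, every sequence of estimators violates it at some fixed function in the model.

We have not re-examined that theorem under its original hypotheses.
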